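# Exact Recovery Probability of Finite Alphabet Solutions of Arbitrary Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the recovery of a finite alphabet vector $f$ from $y=Af$ by the transformation-based $\ell_1$ method of Aïssa-El-Bey, Pastor, Sbaï and Fadlallah, with no assumption on the matrix $A$. The symbols are independent and uniform on an alphabet of size $p$, which may be any real alphabet, any centrally symmetric complex constellation, or the vertex set of any zonotope. We prove that, when ties are broken lexicographically, the method fails with exactly the same probability as linear decoding of random erasures. For real alphabets the erasure rate is $(p-1)/p$. Without tie-breaking, the two probabilities differ by a factor of at most 2, which gives a necessary and sufficient condition for recovery with high probability. For real alphabets, no separable convex penalty beats the tie-broken method. For equispaced real alphabets, the identity extends to the block error probability under any additive noise independent of the signal. We deduce the threshold $1-(b+4)/(4p)$ for circularly symmetric generic complex matrices and every noncollinear constellation with $b$ points on the boundary of its convex hull. We also obtain the exact threshold for real alphabets and random binary matrices with $d\ge3$ ones per column.

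## I. INTRODUCTION

Separating sources from their linear mixtures is a basic task in communications and imaging. When there are fewer mixtures than sources, the linear system does not identify the sources, and prior knowledge is needed. In digital transmission, one knows that every source takes its values in an alphabet of size $p$. Exhaustive search is too costly, so this constraint is usually relaxed into a convex one.

Aïssa-El-Bey, Pastor, Sbaï and Fadlallah [1] introduced two such relaxations, based respectively on regularization and on a sparse transform. For $p=2$ and generic random $n\times N$ matrices, they computed the recovery probability and found a threshold at $n/N=1/2$ [1, Theorem IV.3], in agreement with [2], [3]. They conjectured the threshold $(p-1)/p$ for larger alphabets. They left open the noisy case and the search for necessary and sufficient conditions when $p>2$.

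The conjecture is no longer open. For uniform symbols it follows from the face counts of Donoho and Tanner [4], and the journal version [5] of [1] treats $p>2$. These results require columns in general position. Most other sharp results require Gaussian or independent entries [6]–[8]. With noise, asymptotic formulas are known for Gaussian matrices, for the symbol error rate [9], [10] and for the exact recovery of binary signals [11]. For $p=2$ and low-degree Walsh matrices, which are not in general position, the transition was recently located by Anthony [12] in the language of threshold degree.

In the present paper, the matrix is arbitrary. For independent uniform symbols from a real alphabet, we show that noise-free recovery is governed by one number: the probability $q(A)$ that the columns of $A$ are linearly dependent after each has been kept independently with probability $(p-1)/p$. The transformation-based method fails with probability between $q(A)$ and $2q(A)$, and exactly $q(A)$ after lexicographic tie-breaking (Theorem IV.2). Every separable convex penalty fails with probability at least $q(A)$ (Theorem IV.1). Theorem IV.2 also covers centrally symmetric constellations and vertex sets of zonotopes, for which a symbol can be partly erased. Theorem IV.3 gives the exact law of small errors under noise. None of these statements is asymptotic. Section V uses them to compute thresholds that the results above do not provide.

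Our main tool is Hadwiger's Euler characteristic of convex sets [13]. The binary case has close relatives in combinatorics. For $p=2$, Theorem IV.2(iii) is Zaslavsky's count of the regions of a hyperplane arrangement [14], and parts (i) and (ii) can be derived from Lawrence's work on the orthants met by a convex set [15]. Correspondences between sign patterns and subsets also occur in percolation [16] and in linear complementarity [17]. Our contribution is the exact recovery law for larger and multidimensional alphabets, with its extensions to noise and to penalties, and the thresholds that follow from it.

## II. PROBLEM STATEMENT

The indicator function of a set $C$ is denoted by $\mathbb 1_C$. The submatrix of $A$ formed by the columns indexed by $S$ is $A_S$, and $A_S^+$ is its pseudo-inverse. In any dimension, $\Lambda$ is the set of nonzero vectors whose first nonzero coordinate is negative. This set is convex and stable under positive scaling. It contains exactly one of $h$ and $-h$ when $h\ne0$.

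Let $\mathcal F=\{\alpha_1,\dots,\alpha_p\}\subset\mathbb R^k$, with $p\ge2$, and let $\mathcal P$ be its convex hull. We observe
$$y=Af+w,\qquad f=(f_1,\dots,f_N)\in\mathcal F^N,\tag{1}$$
where $A$ is a real $n\times kN$ matrix. For real alphabets, $k=1$ and $\alpha_1<\dots<\alpha_p$. For complex constellations, $k=2$, and a complex $m\times N$ matrix is regarded as a real one with $n=2m$. We put $\theta=(p-1)/p$.

Unless stated otherwise, $A$ and $w$ are deterministic and $f$ is random. If $(A,w)$ is random and independent of $f$, our results apply conditionally on $(A,w)$. We take $w=0$ except in Sections IV-C and V-C.

Set $B_\alpha=I_N\otimes[\alpha_1\ \cdots\ \alpha_p]$ and $B_1=I_N\otimes 1_p^T$. The transformation-based method of [1] solves
$$(TP_{\mathcal F,1}):\quad \min_{u\in\mathbb R^{Np}}\|u\|_1\quad\text{subject to}\quad AB_\alpha u=y,\ \ B_1u=1_N,$$
and returns $B_\alpha u$. A feasible $u$ satisfies $\|u\|_1\ge N$, with equality if and only if $u\ge0$. The vector that marks the true symbols attains this bound. The set of possible outputs is therefore
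$$X(y)=\{x\in\mathcal P^N: Ax=y\}.$$
We say that the method *succeeds* if $X(y)=\{f\}$. This is condition (10) of [1].

We also consider the estimate $\hat f$, defined as the lexicographically smallest minimizer of $\|y-Ax\|_2$ over $\mathcal P^N$. When $w=0$, it is the first point of $X(y)$ in lexicographic order, and it can be computed by linear programming.

The following notion is used only in corollaries.

**Definition II.1: Generic random matrices.** A random matrix is *sign-invariant* if its law is unchanged when any one of its $N$ blocks of $k$ columns is negated. For $k=1$, it is *generic* if, in addition, any $n$ columns are almost surely linearly independent. A complex $m\times N$ random matrix is *circularly symmetric generic* if any $m$ columns are almost surely independent over $\mathbb C$, and its law is unchanged when any one column is multiplied by a number of modulus 1.

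## III. BALANCE ASSUMPTION

For $\alpha\in\mathcal F$, let $T(\alpha)$ be the polyhedral cone generated by $\mathcal P-\alpha$, and put $T=T(f_1)\times\dots\times T(f_N)$. Fix $\rho>0$ such that, for every $\alpha$, the sets $T(\alpha)$ and $\mathcal P-\alpha$ agree in the open ball of radius $\rho$ about the origin. Then
$$(\mathcal P^N-f)\cap U=T\cap U,\qquad U=\{u:\|u_i\|_2<\rho\text{ for all }i\}.\tag{2}$$

**Assumption III.1 [Balance]** The symbols $f_i$ are independent. For each $i$, there is a random linear subspace $V_i\subset\mathbb R^k$, taking finitely many values, such that
$$\mathbb P\big(t\in T(f_i)\big)=\mathbb P(t\in V_i)\qquad\text{for all }t\in\mathbb R^k.\tag{3}$$

This assumption does not involve $A$. The next proposition, proved in Appendix A, verifies it for the usual alphabets. A collinear constellation is treated as a real alphabet.

**Proposition III.1** *For independent symbols, Assumption III.1 holds in each of the following cases.*

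*a) $k=1$ and $\mathbb P(f_i=\alpha_1)=\mathbb P(f_i=\alpha_p)=\pi_i$. Then $V_i=\{0\}$ with probability $\pi_i$, and $V_i=\mathbb R$ otherwise.*

*b) $k=2$, the alphabet is noncollinear and centrally symmetric, and the symbols are uniform. Let $b$ be the number of symbols on the boundary of $\mathcal P$. Then $V_i$ has dimension $0$, $1$ and $2$ with respective probabilities*
$$\frac1p,\qquad \frac b{2p},\qquad 1-\frac{b+2}{2p}.\tag{4}$$
*More precisely, each edge carrying $b_e+1$ symbols contributes probability $b_e/(2p)$ to the line parallel to it.*

*c) $\mathcal F$ is the vertex set of a zonotope, that is, of a Minkowski sum of segments, and the symbols are uniform.*

*Moreover, let the $\varepsilon_i$ be independent uniform signs, independent of $f$. If $T(f_i)$ is replaced by $\varepsilon_iT(f_i)$ in (3), then b) holds without central symmetry. Likewise, a) then holds for any law of $f_i$, even a deterministic one, with $\pi_i=\frac12\mathbb P(f_i\in\{\alpha_1,\alpha_p\})$.*

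We take the $V_i$ independent and put $V=V_1\times\dots\times V_N$. Multiplying the identities (3) gives
$$\mathbb P(h\in T)=\mathbb P(h\in V)\qquad\text{for all }h\in\mathbb R^{kN}.\tag{5}$$

**Definition III.1: Erasure failure probability.** We set
$$\nu=\dim(V\cap\operatorname{Ker}A),\qquad q(A)=\mathbb P(\nu\ge1).$$

A receiver that is told each $f_i$ modulo $V_i$ can find $f$ by linear algebra exactly when $\nu=0$. For uniform real symbols, $V$ consists of the vectors supported by a random set $S$ of erased positions. This set contains each index independently with probability $\theta$, and
$$q(A)=\mathbb P(\text{the columns of }A_S\text{ are linearly dependent}).\tag{6}$$

## IV. SPARSITY-BASED RECOVERY METHODS

The proofs in this section rest on Lemma B.2. It concerns two random closed convex sets, each taking finitely many values. If they contain every point with equal probability, then they meet every convex set with equal probability.

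### A. Regularization-based method

The regularization-based method of [1] is the case $\psi_i(t)=\sum_j|t-\alpha_j|$ of
$$(P_\psi):\quad\min_{x\in\mathbb R^N}\sum_{i=1}^N\psi_i(x_i)\quad\text{subject to}\quad Ax=y.$$
We allow any convex functions $\psi_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ that are finite on $\mathcal F$. They may depend on $A$, but not on $y$.

**Theorem IV.1** *Let the symbols be independent and uniform on a real alphabet. For every matrix $A$, the probability that $f$ is the unique solution of $(P_\psi)$ is at most $1-q(A)$.*

**Proof:** For $j<p$, let $c_{ij}$ be the slope of the chord of $\psi_i$ between $\alpha_j$ and $\alpha_{j+1}$. For $1\le j\le p$, let $E_{ij}\subset\mathbb R^2$ consist of the pairs $(h,t)$ that satisfy one of the following:

- $h=0$ and $t\ge0$;
- $h>0$, $j<p$ and $t\ge c_{ij}h$;
- $h<0$, $j>1$ and $t\ge c_{i,j-1}h$.

The slopes are nondecreasing in $j$, so $E_{ij}$ is a closed convex cone. Define also $E'_{ij}=\{(h,t):t\ge c_{ij}h\}$ for $j<p$, and $E'_{ip}=\{0\}\times[0,\infty)$. By considering the three possible signs of $h$, we get
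$$\sum_{j=1}^p\mathbb 1_{E_{ij}}=\sum_{j=1}^p\mathbb 1_{E'_{ij}}.$$
Write $f_i=\alpha_{j_i}$. The random cones $E=\prod_iE_{ij_i}$ and $E'=\prod_iE'_{ij_i}$ then contain every point with equal probability. By Lemma B.2, they meet the convex set
$$K=\Big\{(h,t)\in\mathbb R^N\times\mathbb R^N: Ah=0,\ \big(\textstyle\sum_it_i,\,h\big)\in\Lambda\Big\}$$
with equal probability.

The set $S=\{i:j_i<p\}$ has the law described before (6). With probability $q(A)$, it supports a nonzero $h\in\operatorname{Ker}A$. In that case, put $t_i=c_{ij_i}h_i$ on $S$ and $t_i=0$ elsewhere. Both $(h,t)$ and $-(h,t)$ lie in $E'$, and one of them lies in $K$. Hence $E$ meets $K$ with probability at least $q(A)$.

Now let $(h,t)\in E\cap K$. Then $\sum_it_i\le0$. Also $h\ne0$, since $h=0$ would force both $t\ge0$ and $\sum_it_i<0$. A convex function lies below its chords, so $\psi_i(f_i+\eta h_i)\le\psi_i(f_i)+\eta t_i$ for small $\eta>0$. Thus $f+\eta h$ is another feasible point, and its cost does not exceed that of $f$. ∎

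### B. Transformation-based method

We now state the main result. For uniform real symbols, it shows that $\hat f$ attains the bound of Theorem IV.1 for every matrix.

**Theorem IV.2** *Under Assumption III.1, the following statements hold for every matrix $A$.*

*(i) $\mathbb P(\hat f\ne f)=q(A)$.*

*(ii) $q(A)\le\mathbb P\big(X(y)\ne\{f\}\big)\le2q(A)$.*

*(iii) If every symbol is a vertex of $\mathcal P$, then $\mathbb P\big(X(y)=\{f\}\big)=\mathbb E\,(-1)^\nu$.*

*In particular, along any sequence of such problems, the success probability of $(TP_{\mathcal F,1})$ tends to 1 if and only if $q(A)\to0$. It tends to 0 if $q(A)\to1$.*

**Proof:** The set $K=\Lambda\cap\operatorname{Ker}A$ is convex. A subspace meets $K$ if and only if it contains a nonzero vector of $\operatorname{Ker}A$, and the same is true of $-K$. Equation (5) and Lemma B.2 therefore give
$$\mathbb P(T\cap K\ne\emptyset)=\mathbb P\big(T\cap(-K)\ne\emptyset\big)=q(A).\tag{7}$$

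We have $\hat f\ne f$ if and only if $\mathcal P^N-f$ meets $K$. Since $K$ is stable under positive scaling, (2) shows that this happens if and only if $T$ meets $K$. This proves (i). Similarly, $X(y)\ne\{f\}$ if and only if $T$ meets $K\cup(-K)=\operatorname{Ker}A\setminus\{0\}$. This event is the union of the two events in (7), which proves (ii).

For (iii), let $\chi$ be the Euler characteristic of semialgebraic sets [18, Ch. 4]. It is finitely additive, hence linear in indicator functions. It equals $(-1)^j$ on a relatively open polyhedron of dimension $j$. Restricting (5) to $\operatorname{Ker}A$ and applying $\chi$ gives
$$\mathbb E\,\chi(T\cap\operatorname{Ker}A)=\mathbb E\,(-1)^\nu .$$
When all symbols are vertices, the polyhedral cone $T\cap\operatorname{Ker}A$ is pointed. If it is $\{0\}$, its characteristic is 1. Otherwise it is the cone over a nonempty polytope, and Euler's relation for this polytope shows that its characteristic is $1-1=0$. The left-hand side is thus the success probability. ∎

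The randomness can also be placed in the matrix, as it is in [1].

**Corollary IV.1** *Let $A$ be sign-invariant and independent of $f$. Suppose that the symbols are independent and that (3) holds for the cones $\varepsilon_iT(f_i)$. Then statements (ii) and (iii) hold after averaging over $A$.*

**Proof:** Let $D$ multiply the $i$th block by $\varepsilon_i$, with signs independent of $(A,f)$. By sign invariance, the event $T\cap\operatorname{Ker}A=\{0\}$ has the same probability as $T\cap\operatorname{Ker}(AD)=\{0\}$. The latter is the event $DT\cap\operatorname{Ker}A=\{0\}$. Conditionally on $A$, the preceding proof applies to the cone $DT$. ∎

### C. Noisy measurements

Let $w$ be arbitrary. When $\nu=0$, let $h_V$ be the unique minimizer of $\|w-Ah\|_2$ over $V$. This is the error of ordinary least squares for a receiver that knows $f$ modulo $V$.

**Theorem IV.3** *Under Assumption III.1, for every $A$, every $w$ and every set $B\subset U$,*
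$$\mathbb P(\hat f-f\in B)=\mathbb P(\nu=0\text{ and }h_V\in B).\tag{8}$$
*In particular, let the symbols be uniform on an equispaced real alphabet with spacing $\Delta$. The probability that, for every $i$, the symbol $f_i$ is the unique symbol nearest to $\hat f_i$ equals*
$$\mathbb P\big(A_S\text{ is injective and }\|A_S^+w\|_\infty<\Delta/2\big).\tag{9}$$

**Proof:** Put $\varphi(h)=\|w-Ah\|_2$. Write $h\prec u$ if $\varphi(h)<\varphi(u)$, or if $\varphi(h)=\varphi(u)$ and $h-u\in\Lambda$. This is a total order, and $\hat f-f$ is the least element of $\mathcal P^N-f$.

Fix $u$ and let $K_u=\{h:h\prec u\}$. Take $h,h'\in K_u\cup\{u\}$, not both equal to $u$, and let $z=\lambda h+(1-\lambda)h'$ with $0<\lambda<1$. By convexity, $\varphi(z)\le\varphi(u)$. Equality forces $\varphi(h)=\varphi(h')=\varphi(u)$, and then $z-u\in\Lambda$. So $z\in K_u$ in all cases. It follows that $K_u$ and $K_u\cup\{u\}$ are convex, and that the segment $(u,h]$ lies in $K_u$ whenever $h\in K_u$.

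The point $u$ is the least element of a set if and only if that set meets $K_u\cup\{u\}$ but not $K_u$. Applying Lemma B.2 to these two nested sets and subtracting, we obtain
$$\mathbb P(u\text{ is least in }T)=\mathbb P(u\text{ is least in }V).\tag{10}$$

Let $u\in U$. The convex sets $T$ and $\mathcal P^N-f$ agree near $u$, by (2). By the segment property, $u$ is least in one if and only if it is least in the other. The left-hand side of (10) is thus $\mathbb P(\hat f-f=u)$.

If $\nu=0$, the least element of $V$ is $h_V$. If $\nu\ge1$, there is none, because adding a vector of $V\cap\operatorname{Ker}A\cap\Lambda$ makes any element smaller. Both $\hat f-f$ and $h_V$ take finitely many values, so summing (10) over $u\in B$ gives (8).

For an equispaced real alphabet, we may take $\rho=\Delta$. Since $\hat f_i\in[\alpha_1,\alpha_p]$, its unique nearest symbol is $f_i$ exactly when $|\hat f_i-f_i|<\Delta/2$. The choice $B=(-\Delta/2,\Delta/2)^N$ gives (9). ∎

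## V. EXPLICIT THRESHOLDS

We first check Theorem IV.2 against known results. Every matrix satisfies $q(A)\ge\mathbb P(\dim V>n)$. Equality holds when $k=1$ and any $n$ columns are independent. For uniform symbols, this gives the threshold $\theta$ of [4], [5]. For $p=2$, a fixed $f$ and a generic random matrix, Corollary IV.1 gives the success probability
$$2^{-N}\Big[\sum_{s\le n}\binom Ns+\sum_{s>n}(-1)^{s-n}\binom Ns\Big]=2^{-N+1}\sum_{s=0}^{n-1}\binom{N-1}s,$$
which is [1, Theorem IV.3].

In the rest of this section, the alphabet is fixed. The symbols are independent, uniform, and independent of $(A,w)$.

### A. Complex constellations

**Corollary V.1** *Let $\mathcal F\subset\mathbb C$ be any noncollinear constellation of $p$ points, of which $b$ lie on the boundary of $\mathcal P$. Let $A$ be a circularly symmetric generic $m\times N$ matrix, with $m/N\to\delta\in(0,1)$. The success probability of $(TP_{\mathcal F,1})$ tends to 1 if $\delta>\delta^*$ and to 0 if $\delta<\delta^*$, where*
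$$\delta^*=1-\frac{b+4}{4p}.$$

**Proof:** We claim that the restriction of $A$ to any fixed value of $V$ almost surely has real rank $\min(2m,\dim V)$. Suppose that $a$ factors of $V$ are planes and $l$ are lines. The claim is clear if $a\ge m$. Otherwise, take the quotient by the complex span of the $a$ corresponding columns, and put $r=m-a$. The generators of the lines are mapped to $l$ vectors of $\mathbb C^r$, any $\min(l,r)$ of which are independent over $\mathbb C$. We must show that their real rank is $\min(l,2r)$. This is clear if $l\le r$.

If $l>r$, use the first $r$ vectors as a basis. Let $G$ be the matrix of the next $s=\min(l-r,r)$ vectors. It has an invertible $s\times s$ submatrix $G_0$. By circular symmetry, we may replace $G$ by $GD$, where $D=\operatorname{diag}(e^{\mathrm i\phi_j})$ has independent uniform phases. The real rank of these $r+s$ vectors is $r+\operatorname{rank}\operatorname{Im}(GD)$. Now $\det\operatorname{Im}(G_0D)$ is a trigonometric polynomial in which $e^{\mathrm i(\phi_1+\dots+\phi_s)}$ has coefficient $(2\mathrm i)^{-s}\det G_0\ne0$. It is therefore almost surely nonzero, and the claim follows.

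Hence $q(A)=\mathbb P(\dim V>2m)$ almost surely. By (4), $\mathbb E\dim V_i=2\delta^*$. The result follows from the last part of Proposition III.1, Corollary IV.1 and the law of large numbers. ∎

For example, $\delta^*=3/4-1/p$ for $p$-PSK with $p\ge3$, and $\delta^*=27/32$ for the cross-shaped 32-QAM. In the Gaussian setting, such constants can be computed by the methods of [6], [10]. Corollary V.1 requires neither independent entries nor any moment condition.

### B. Sparse matrices

Fix $d\ge3$. Let $\xi>0$ solve $\xi(e^\xi-1)/(e^\xi-1-\xi)=d$, and put
$$c_d=\frac{\xi}{d(1-e^{-\xi})^{d-1}}.$$
Thus $c_3\approx0.9179$ and $c_4\approx0.9768$.

We use the following result of Dubois and Mandler [19] and of Pittel and Sorkin [20, Section 7]. Draw $M$ equations over $\mathbb F_2$ independently, each involving a uniform $d$-subset of $n$ unknowns and having a uniform right-hand side. Let $M/n\to c$. If $c<c_d$, the system is solvable with probability tending to 1. If $c>c_d$, then with probability tending to 1 some subsystem, namely the 2-core, has more equations than unknowns.

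**Corollary V.2** *Let the alphabet be real. Let the columns of $A$ be independent and uniform among the vectors of $\{0,1\}^n$ with exactly $d\ge3$ ones, and let $n/N\to\delta>0$. The success probability of $(TP_{\mathcal F,1})$ tends to 1 if $\delta>\theta/c_d$ and to 0 if $\delta<\theta/c_d$.*

**Proof:** Given $S$, the matrix $A_S^T$ is the coefficient matrix of such a system with $M=|S|$. Moreover, $|S|/n\to\theta/\delta$ in probability.

Suppose that $\theta/\delta<c_d$. A system with linearly dependent left-hand sides and uniform right-hand sides is solvable with probability at most $1/2$. Hence, with probability tending to 1, the columns of $A_S$ are independent over $\mathbb F_2$. Some maximal minor is then odd, so they are independent over $\mathbb R$. Thus $\mathbb E\,q(A)\to0$.

If $\theta/\delta>c_d$, then with probability tending to 1 some set of columns of $A_S$ is supported on fewer rows than it has members. Thus $\mathbb E\,q(A)\to1$. Theorem IV.2(ii) concludes the proof in both cases. ∎

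For binary signals, the threshold is approximately $0.5447$ when $d=3$ and $0.5119$ when $d=4$, instead of $1/2$. For $d=3$ and $p\ge13$, it exceeds 1.

### C. Gaussian matrices with noise

Let $Q$ be the standard normal tail function, and let $R_j$ be the norm of a standard normal vector of $\mathbb R^j$.

**Corollary V.3** *Let the alphabet be real and equispaced, with spacing $\Delta$. Let $A$ have independent $\mathcal N(0,1)$ entries, and let $w\sim\mathcal N(0,\sigma^2I_n)$ be independent of $A$, with $\sigma>0$. Rounding $\hat f$ returns $f$ with probability*
$$\sum_{s=0}^{\min(n,N)}\binom Ns\theta^s(1-\theta)^{N-s}\;\mathbb E\Big[\Big(1-2Q\Big(\frac{\Delta R_{n-s+1}}{2\sigma}\Big)\Big)^s\Big].\tag{11}$$
*Suppose that $N\to\infty$, $(n-\theta N)/\sqrt N\to\infty$ and $\Delta^2(n-\theta N)/(8\sigma^2\ln N)\to a$. Then (11) tends to 1 if $a>1$ and to 0 if $a<1$.*

**Proof:** Condition on $S$, with $1\le s=|S|\le n$. Given $A$, the vector $A_S^+w$ is centered Gaussian with covariance $\sigma^2(A_S^TA_S)^{-1}$. The reciprocal of $[(A_S^TA_S)^{-1}]_{11}$ is the squared distance from one column to the span of the others, so it has the law of $R_{n-s+1}^2$. The law of $A_S^+w$ is rotation-invariant, hence determined by its first marginal. It is therefore the law of $\sigma g/R_{n-s+1}$, with $g\sim\mathcal N(0,I_s)$ independent of $R_{n-s+1}$. Substitution into (9) gives (11).

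In the stated regime, $|S|/N\to\theta$ and $R^2_{n-|S|+1}/(n-\theta N)\to1$ in probability. The value of $Q$ in (11) is then $N^{-a+o(1)}$ in probability, and the limits follow. ∎

For $p=2$, the limiting threshold is due to Hu and Lu [11], under further restrictions on $n/N$ and $\sigma$. Formula (11) holds for every $p$, $n$, $N$ and $\sigma>0$.

## VI. DISCUSSION

1) In the noise-free case, a single linear program attains the probability in Theorem IV.2(i). For almost every vector $c$, the form $c^Tx$ has a unique minimizer on each of the finitely many polytopes $X(y)$, and it does not vanish identically on any nonzero value of $V\cap\operatorname{Ker}A$. The proof then applies with $K=\{h\in\operatorname{Ker}A:c^Th<0\}$.

2) Binary erasure codes provide measurement matrices for uniform real symbols. If $A$ is a parity-check matrix, read as a real matrix of zeros and ones, the odd-minor argument bounds $q(A)$ by the block error probability of the code at erasure rate $\theta$. For instance, the capacity theorem for Reed–Muller codes [21] yields explicit matrices that succeed with high probability at any ratio $\delta>\theta$.

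3) The balance assumption does not hold for every alphabet. The right-hand side of (3) is even in $t$, whereas the left-hand side is not even for 3-PSK. We cover such constellations only for sign-invariant matrices.

4) We do not lower the constant $\theta$ for real generic matrices. By Theorem IV.1, no choice of matrix and separable convex penalty can do so for uniform symbols. Other algorithms can do better on particular ensembles. Examples are message passing for Gaussian matrices [22] and lattice reduction for measurements of very high precision [23].

## VII. CONCLUSION

For independent symbols satisfying the balance assumption, the transformation-based method with lexicographic tie-breaking fails exactly as often as erasure decoding, whatever the matrix. Its analysis therefore reduces to the rank of a random restriction of $A$. For equispaced real alphabets, the block error probability under noise reduces in the same way to ordinary least squares on a random set of columns. Two questions remain open here: the exact block error probability of general complex constellations under noise, and the case of dependent symbols.

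## APPENDIX A
## PROOF OF PROPOSITION III.1

### A. Real alphabets

We have $T(\alpha_1)=[0,\infty)$ and $T(\alpha_p)=(-\infty,0]$, while $T(\alpha)=\mathbb R$ for the other symbols. Both sides of (3) equal 1 at $t=0$ and $1-\pi_i$ elsewhere. The same computation applies to $\varepsilon_iT(f_i)$.

### B. Planar alphabets

For an edge $e$ with outer normal $n_e$, let $H_e=\{t:n_e^Tt\le0\}$, and let $L_e$ be its boundary line. The cone at a vertex is the intersection of the half-planes of its two edges. For $t\ne0$, the edges with $t\in H_e$ form a nonempty proper arc of consecutive edges. The vertices whose cone contains $t$ are the inner vertices of this arc, and there is one fewer of them than there are edges in the arc. We thus have the Brianchon–Gram type relation
$$\sum_{v\text{ vertex}}\mathbb 1_{T(v)}=\mathbb 1_{\{0\}}+\sum_e\mathbb 1_{H_e}-1,$$
which also holds at $t=0$.

The $b_e-1$ symbols in the relative interior of $e$ have cone $H_e$, and the $p-b$ interior symbols have cone $\mathbb R^2$. Hence
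$$\sum_{\alpha\in\mathcal F}\mathbb 1_{T(\alpha)}=\mathbb 1_{\{0\}}+\sum_eb_e\mathbb 1_{H_e}+(p-b-1).$$
Since $\mathbb 1_{H_e}+\mathbb 1_{-H_e}=1+\mathbb 1_{L_e}$ and $\sum_eb_e=b$, it follows that
$$\frac12\sum_{\alpha\in\mathcal F}\big(\mathbb 1_{T(\alpha)}+\mathbb 1_{-T(\alpha)}\big)=\mathbb 1_{\{0\}}+\sum_e\frac{b_e}2\mathbb 1_{L_e}+\Big(p-1-\frac b2\Big).$$
The last coefficient is positive because $b\le p$ and $p\ge3$. Division by $p$ proves the statement for $\varepsilon_iT(f_i)$. If $\mathcal F$ is centrally symmetric, $T(f_i)$ and $\varepsilon_iT(f_i)$ have the same law, which proves b).

### C. Zonotopes

We use the deletion and restriction argument familiar from [14]. Let $g_1,\dots,g_m$ be nonzero vectors and let $W$ be a subspace. Consider signs $\tau_j$, indexed by those $j\le m$ for which $g_j\notin W$. Call them *admissible* if some linear form vanishing on $W$ is positive on every $\tau_jg_j$. Let $\Phi_m(W)$ be the sum, over admissible signs, of the indicators of the cones $W+\operatorname{cone}(\tau_jg_j)$.

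The vertices of $\sum_j[-g_j,g_j]$ are the points $-\sum_j\tau_jg_j$ with $\tau$ admissible for $W=\{0\}$. The cone at such a vertex is $\operatorname{cone}(\tau_jg_j)$. Thus $\Phi_m(\{0\})=\sum_\alpha\mathbb 1_{T(\alpha)}$. It suffices to show that $\Phi_m(W)$ is always a sum of indicators of subspaces. For $W=\{0\}$, evaluation at the origin then shows that the sum has $p$ terms, and we take $V_i$ uniform among them.

We argue by induction, starting from $\Phi_0(W)=\mathbb 1_W$. If $g_m\in W$, or if $g_m\in W+\mathbb Rg_j$ for some $j<m$, then $\Phi_m(W)=\Phi_{m-1}(W)$.

Otherwise, fix admissible signs for the first $m-1$ vectors, with cone $C$. The forms that witness admissibility make up a relatively open convex subset $O$ of $W^\perp$, whose closure is the dual cone of $C$. If no form in $O$ vanishes at $g_m$, exactly one sign $\tau_m$ is admissible. Farkas' lemma then gives $\tau_mg_m\in C$, so the cone is unchanged. If some form in $O$ vanishes at $g_m$, both signs are admissible, and they contribute
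$$\mathbb 1_{C+\mathbb R_+g_m}+\mathbb 1_{C-\mathbb R_+g_m}=\mathbb 1_C+\mathbb 1_{C+\mathbb Rg_m}.$$
This second case occurs exactly for the signs that are admissible for $W+\mathbb Rg_m$. Therefore
$$\Phi_m(W)=\Phi_{m-1}(W)+\Phi_{m-1}(W+\mathbb Rg_m),$$
which completes the induction. ∎

## APPENDIX B
## TWO LEMMAS ON CONVEX SETS

**Lemma B.1 (Hadwiger [13])** *Let $C_1,\dots,C_m\subset\mathbb R^r$ be compact convex sets. If $\sum_j\lambda_j\mathbb 1_{C_j}=0$ for real numbers $\lambda_j$, then $\sum_{j:\,C_j\ne\emptyset}\lambda_j=0$.*

**Proof:** The case $r=0$ is immediate. For $r\ge1$, let $I_j$ be the projection of $C_j$ on the last coordinate. It is empty or a compact interval. The induction hypothesis, applied to each slice, shows that $g=\sum_j\lambda_j\mathbb 1_{I_j}$ vanishes identically. Each nonempty $I_j$ contributes $\lambda_j$ to the sum of the jumps $g(t)-g(t^+)$, at its right endpoint. This sum is zero. ∎

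**Lemma B.2** *Let $C$ and $C'$ be random closed convex subsets of $\mathbb R^r$, each taking finitely many values. Suppose that $\mathbb P(h\in C)=\mathbb P(h\in C')$ for all $h$. Then, for every convex set $K$, closed or not,*
$$\mathbb P(C\cap K\ne\emptyset)=\mathbb P(C'\cap K\ne\emptyset).$$

**Proof:** Let $C_1,\dots,C_m$ list the values of $C$ and $C'$, and put $\lambda_j=\mathbb P(C=C_j)-\mathbb P(C'=C_j)$. By hypothesis, $\sum_j\lambda_j\mathbb 1_{C_j}=0$. Choose one point in each nonempty $C_j\cap K$, and let $K_0\subset K$ be the convex hull of these points. Then $K_0$ is compact, and $C_j$ meets $K_0$ if and only if it meets $K$. Apply Lemma B.1 to the sets $C_j\cap K_0$. ∎
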